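# The Bregman subgradient extragradient method admits constant steps for all Lipschitz monotone operators exactly in 2-uniformly convexifiable spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Ugwunnadi, Lawan and Khan formulated an inertial subgradient extragradient method with a constant step in a reflexive Banach space $E$. We ask when every Lipschitz monotone operator $A:E\to E^*$ admits a Legendre function of their class and a constant step for which the method converges. Both may depend on $A$, but not on the right-hand side, the constraint set, or the demiclosed quasi-Bregman nonexpansive map in the problem. We prove that this happens if and only if $E$ has an equivalent 2-uniformly convex norm. In every other reflexive space, a generic Lipschitz monotone operator admits no such choice.

**Keywords** Bregman distance · Monotone map · Subgradient extragradient method · Relative Lipschitzness · Renorming

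**Mathematics Subject Classification** 47H05 · 47J25 · 46B03

## 1 Introduction

Let $E$ be a real reflexive Banach space with closed unit ball $B_E$. We write $\mathcal M(E)$ for the cone of Lipschitz monotone maps $A:E\to E^*$. It is complete under the metric given by $\|A0\|+\operatorname{Lip}(A)$. For a closed convex set $C$, the solution set of the variational inequality problem is
$$VI(C,A)=\{p\in C:\langle Ap,c-p\rangle\ge0\ \ \forall c\in C\}.$$

We call $f:E\to\mathbb R$ *admissible* if it is a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. This is the class used in [2]. We abbreviate $\nabla f(x)$ to $x^*$, put
$$D_f(x,y)=f(x)-f(y)-\langle y^*,x-y\rangle ,$$
and denote the Bregman projection onto $C$ by $P^f_C$.

A map $T:E\to E$ with fixed point set $F(T)\ne\emptyset$ is *quasi-Bregman nonexpansive*, or equivalently $(0,0)$-Bregman demigeneralized, if $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in E$. It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

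The extragradient method goes back to Korpelevich [16], and its Bregman form, mirror prox, to Nemirovski [18]. Censor et al. [7] made the second projection a projection onto a half-space. Khan et al. [15] treated an inertial version in 2-uniformly convex, uniformly smooth spaces. In 2021, Ali et al. [2] proposed the following scheme for reflexive spaces. We write it for $A_b=A-b$, where $b\in E^*$ is a right-hand side:
$$\begin{cases}
w_n^*=(1-\sigma_n)x_n^*+\sigma_nx_{n-1}^*,\\
y_n=P^f_C\nabla f^*(w_n^*-\lambda A_bw_n),\\
T_n=\{z:\langle w_n^*-\lambda A_bw_n-y_n^*,z-y_n\rangle\le0\},\\
z_n=P^f_{T_n}\nabla f^*(w_n^*-\lambda A_by_n),\\
v_n^*=(1-\alpha_n)z_n^*+\alpha_n(Tz_n)^*,\\
x_{n+1}^*=\delta_nx_n^*+\beta_nv_n^*+\gamma_nu^*.
\end{cases}\tag{1.1}$$
The parameter sequences lie in $(0,1)$ and satisfy $\delta_n+\beta_n+\gamma_n=1$. We impose the following conditions, of which the first two come from [2]:

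- (C1) $0<\inf_k\sigma_k\le\sigma_n<\beta_n\le\frac12$;
- (C2) $\gamma_n\to0$ and $\sum\gamma_n=\infty$;
- (C3) $0<\inf\alpha_n\le\sup\alpha_n<1$.

Theorem 3.3 of [2] asserts strong convergence for $\lambda<\alpha/\operatorname{Lip}(A)$, without specifying $\alpha$. Its proof uses
$$D_f(x,y)\ge\tfrac\alpha2\|x-y\|^2.\tag{1.2}$$
This inequality cannot simply be omitted (see Sect. 5). An admissible function satisfying it exists only if $E$ has an equivalent *2-uniformly convex* norm, that is, one whose modulus of convexity is at least $c\varepsilon^2$ (see [5]). Up to renorming, this is again the setting of [15].

However, the argument needs only a weaker inequality, the *relative Lipschitz condition* of Cohen et al. [8]:
$$\langle Aw-Ay,z-y\rangle\le\ell\,\big(D_f(y,w)+D_f(z,y)\big)\qquad\forall w,y,z\in E.\tag{1.3}$$
One can therefore try to adapt $f$ to $A$, in the spirit of [4]. This works for gradients in every superreflexive space, and for gradients plus linear maps in every $L_p$, $1<p<\infty$ (Remark 4.4).

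**Definition 1.1** A pair $(f,\lambda)$, with $f$ admissible and $\lambda>0$, is *suitable* for $A\in\mathcal M(E)$ if the sequence (1.1) converges strongly to $P^f_\Omega u$ whenever $\Omega=F(T)\cap VI(C,A_b)\neq\emptyset$. This is required for all $b$, $C$, $x_0$, $x_1$ and $u$, all demiclosed quasi-Bregman nonexpansive $T$, and all parameters satisfying (C1)–(C3).

**Question.** In which spaces does every Lipschitz monotone operator have a suitable pair?

We show that adapting $f$ gains no new space: the answer is exactly the spaces with an equivalent 2-uniformly convex norm. No lattice structure, basis or unconditionality of martingale differences is assumed.

The closest earlier results known to us concern differences of convex functions. Every $C^{1,1}$ function on a 2-uniformly convex space is such a difference [10], whereas this fails on $\ell_p$ for $p>2$ [22]. Kalton et al. [14] test for convex control functions along martingales, and we borrow that idea. Their examples cannot serve here, because a monotone gradient is controlled by its own potential. Our obstruction comes from the rotational part of $A$. We start from a logarithmic vortex, familiar from John's work on rotation and strain [13]. The new step is to make an average of vortices follow a martingale, at an arbitrarily small cost in monotonicity.

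## 2 Preliminaries

The definition of $D_f$ gives
$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle y^*-x^*,z-y\rangle.\tag{2.1}$$
If $x^*=\sum t_ix_i^*$ is a convex combination, it also gives
$$D_f(p,x)=\sum t_i\big(D_f(p,x_i)-D_f(x,x_i)\big).\tag{2.2}$$

**Lemma 2.1** [5, 6, 9, 21] *The space $E$ carries an admissible function if and only if it is superreflexive. For admissible $f$ the following hold.*

(a) *The maps $\nabla f$ and $\nabla f^*$ are mutually inverse, and are bounded and uniformly continuous on bounded sets. The function $f^*$ is strongly coercive.*

(b) *For bounded sequences, $D_f(x_n,y_n)\to0$ if and only if $x_n-y_n\to0$.*

(c) *A point $z\in C$ equals $P_C^fx$ if and only if $\langle x^*-z^*,c-z\rangle\le0$ for all $c\in C$.*

**Lemma 2.2** (Alexandrov; see [1]) *Let $g:\mathbb R^2\to\mathbb R$ be convex and differentiable. Then $\nabla g$ is differentiable almost everywhere, with symmetric positive semidefinite derivative. The trace of this derivative is the density of the absolutely continuous part of the nonnegative measure $\Delta g$.*

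**Lemma 2.3** [11, 20] *Let $E$ be superreflexive and infinite-dimensional. There is a constant $c_E$ such that, for every $m$, there are linear maps $\iota:\ell_2^m\to E$ and $P:E\to\ell_2^m$ with $P\iota=\mathrm{Id}$, $\|\iota\|\le1$ and $\|P\|\le c_E$.*

The next two lemmas are variants of standard renorming arguments [9, 19]. We prove the forms that we need.

**Lemma 2.4** *If $E$ has an equivalent 2-uniformly convex norm, then some admissible $f$ satisfies* (1.2).

*Proof* By duality [3], $E^*$ has an equivalent norm with
$$|\xi+\eta|_1^2+|\xi-\eta|_1^2-2|\xi|_1^2\le c|\eta|_1^2.$$
Being superreflexive, it also has an equivalent uniformly convex norm $|\cdot|_2$. The functions
$$g_k(\xi)=\inf_\eta\big\{|\eta|_2^2+k|\xi-\eta|_1^2\big\}$$
have second differences at most $ck|\cdot|_1^2$, and tend to $|\cdot|_2^2$ uniformly on bounded sets. Hence $\sum2^{-k}g_k$ is the square of an equivalent norm that is both 2-uniformly smooth and uniformly convex. Let $f$ be the square of its predual norm. □

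A *dyadic martingale* is a finite sequence $M_k=M_0+\sum_{i\le k}\varepsilon_id_i$. Here $M_0$ is constant, the $\varepsilon_i$ are independent fair signs, and $d_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$.

**Lemma 2.5** *Suppose that $E$ has no equivalent 2-uniformly convex norm. For every $K>0$ there are a dyadic martingale $(M_k)_{k\le n}$ in $B_E$ and weights $a_k=a_k(\varepsilon_1,\dots,\varepsilon_{k-1})\ge0$ such that*
$$\sum_k a_k^2\le1\quad\text{pointwise},\qquad \mathbb E\sum_ka_k\|d_k\|\ge K.$$

*Proof* Let $S_n$ be the supremum of $\mathbb E\sum\|d_k\|^2$ over dyadic martingales of length $n$ in $B_E$. Since $\|d_k\|\le1$, it is finite.

Suppose that $\sup S_n<\infty$. Define $\varphi(x)=-\sup\mathbb E\sum\|d_k\|^2$, the supremum being over all dyadic martingales in $B_E$ starting at $x$. This function is even and bounded on $B_E$. Concatenation of martingales gives
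$$\tfrac12\big(\varphi(x+d)+\varphi(x-d)\big)\ge\varphi(x)+\|d\|^2 .$$
Thus $\varphi$ is convex and Lipschitz on $\frac34B_E$. The set $U=\{\varphi\le\varphi(0)+\frac14\}$ is a symmetric convex neighbourhood of $0$ contained in $\frac12B_E$. For $x,y\in U$ it contains a ball of radius $c\|x-y\|^2$ about $(x+y)/2$, with $c>0$ fixed. Its Minkowski functional is therefore 2-uniformly convex, a contradiction.

Given $L>0$, we can now choose $n$ with $S_n>2L+2$. Some martingale of length $n$ in $B_E$ has $\mathbb P(\sum\|d_k\|^2>L)>\frac12$. Otherwise, conditioning at the first time the sum exceeds $L$ would give $S_n\le L+1+S_n/2$.

For this martingale put $a_k=\|d_k\|/\sqrt{L+1}$ if $\sum_{i<k}\|d_i\|^2\le L$, and $a_k=0$ otherwise. Then $\sum a_k^2\le1$ and $\mathbb E\sum a_k\|d_k\|\ge L/(2\sqrt{L+1})$. Take $L$ large. □

## 3 Main Results

We begin with the positive direction. It is essentially the argument of [2, 15], carried out under (1.3).

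**Lemma 3.1** *If $A\in\mathcal M(E)$ satisfies* (1.3) *for an admissible $f$, then $(f,\lambda)$ is suitable for $A$ whenever $0<\lambda<1/\ell$.*

*Proof* We may take $b=0$. The set $F(T)$ is an intersection of closed half-spaces. By Minty's lemma, $VI(C,A)$ consists of the points $q\in C$ with $\langle Ac,c-q\rangle\ge0$ for all $c\in C$. So $\Omega$ is closed and convex. Put $p=P_\Omega^fu$.

Since $p\in C\subset T_n$ and $\langle Ay_n,p-y_n\rangle\le0$, Lemma 2.1(c) and (2.1) give
$$D_f(p,z_n)\le D_f(p,w_n)-D_f(z_n,w_n)+\lambda\langle Ay_n,y_n-z_n\rangle .$$
Expand $D_f(z_n,w_n)$ by (2.1), and use $z_n\in T_n$ and (1.3). This yields
$$D_f(p,z_n)\le D_f(p,w_n)-(1-\lambda\ell)\big(D_f(z_n,y_n)+D_f(y_n,w_n)\big).$$
Write $\Delta_n=D_f(p,x_n)$ and $\theta_n=\beta_n\sigma_n$. Three applications of (2.2) give
$$\Delta_{n+1}\le(1-\gamma_n-\theta_n)\Delta_n+\theta_n\Delta_{n-1}+\gamma_n\rho_n,\tag{3.1}$$
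where
$$\begin{aligned}
\rho_n={}&D_f(p,u)-D_f(x_{n+1},u)-\beta_ne_n/\gamma_n,\\
e_n={}&(1-\lambda\ell)\big(D_f(z_n,y_n)+D_f(y_n,w_n)\big)+(1-\alpha_n)D_f(v_n,z_n)\\
&+\alpha_nD_f(v_n,Tz_n)+D_f(x_{n+1},v_n).
\end{aligned}$$
As $\rho_n\le D_f(p,u)$, the sequence $\Delta_n$ is bounded. By the estimates above and the strong coercivity of $f$ and $f^*$, all the iterates and $Tz_n$ are bounded.

We claim that $\limsup\rho_n\le0$. Suppose that $\rho_n\ge\epsilon>0$ along a subsequence, on which we may assume $x_{n+1}\rightharpoonup q$. Then $e_n\to0$ along it. The mutual distances of $w_n,y_n,z_n,v_n,Tz_n,x_{n+1}$ therefore tend to zero, and $q\in C\cap F(T)$. For $c\in C$,
$$\langle Ac,c-y_n\rangle\ge\big\langle Ay_n-Aw_n+\lambda^{-1}(w_n^*-y_n^*),\,c-y_n\big\rangle\to0 .$$
Hence $q\in\Omega$. Weak lower semicontinuity now gives $\epsilon\le D_f(p,u)-D_f(q,u)\le0$, which proves the claim.

Fix $\epsilon>0$ and put $m_n=\max\{\Delta_n-\epsilon,\Delta_{n-1}-\epsilon,0\}$. For large $n$, (3.1) and $\theta_{n+1}\le\frac12$ imply
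$$m_{n+1}\le m_n,\qquad m_{n+2}\le(1-\gamma_n/2)m_n.$$
Thus $\sum\gamma_nm_n<\infty$, and $m_n\to0$. It follows that $\Delta_n\to0$ and $x_n\to p$. □

For the converse we measure the rotation of $A$ along martingales. Given $x,h_1,h_2\in E$, put
$$\phi(\zeta)=x+\zeta_1h_1+\zeta_2h_2,\qquad A_\phi(\zeta)=\big(\langle A\phi(\zeta),h_1\rangle,\langle A\phi(\zeta),h_2\rangle\big)\qquad(\zeta\in\mathbb R^2).$$
With $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$, define
$$\Gamma_A(x;h_1,h_2)=\frac1{2\pi}\int_{|\zeta|<1}\operatorname{curl}A_\phi(\zeta)\,\log\frac1{|\zeta|}\,d\zeta .$$
The weight has total mass $\frac14$, so $|\Gamma_A|\le\frac12\operatorname{Lip}(A)\|h_1\|\|h_2\|$. If $h_1,h_2$ are linearly dependent, then $A_\phi$ is a gradient and $\Gamma_A=0$.

A *walk* is a finite martingale $(X_i)$ in $3B_E$, on a finite probability space, in which some steps are designated as *square moves*. Such a step has the form $X_i=X_{i-1}\pm h_1\pm h_2$, where $h_1,h_2$ are determined by the past and the four sign choices are conditionally equally likely. Set
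$$\omega(A)=\sup_{\text{walks}}\Big|\,\mathbb E\sum_{\text{square moves}}\Gamma_A(X_{i-1};h_1,h_2)\Big|\in[0,\infty].$$
This is a lower semicontinuous extended seminorm on the Lipschitz maps.

**Lemma 3.2** *Let $A\in\mathcal M(E)$ have $\omega(A)=\infty$, and let $\lambda>0$. Let $f:E\to\mathbb R$ be convex, Gâteaux differentiable and bounded on $3B_E$. Then there is an injective map $\phi(\zeta)=p+\zeta_1h_1+\zeta_2h_2$ such that $A_\phi$ and $\nabla(f\circ\phi)$ have derivatives $B$ and $G$ at $0$, with*
$$\lambda|B_{21}-B_{12}|>8\operatorname{tr}G.\tag{3.2}$$

*Proof* Suppose not. Fix an injective $\phi$ and put $g=f\circ\phi$. By Rademacher's theorem and Lemma 2.2, $\lambda|\operatorname{curl}A_\phi|\le8\Delta g$ as measures. Jensen's formula for subharmonic functions shows that the mean of $g$ over the unit circle is at least $g(0)+\frac\lambda8|\Gamma_A|$.

On $[-1,1]^2$, the convex function $g$ lies below the bilinear interpolant of its corner values. The mean of this interpolant over the circle is the average of those four values. Therefore
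$$\frac14\sum_{\pm,\pm}f(x\pm h_1\pm h_2)-f(x)\ge\frac\lambda8|\Gamma_A(x;h_1,h_2)|.$$
By convexity this also holds for dependent $h_1,h_2$, and the other steps of a walk do not decrease $\mathbb Ef(X_i)$. Summing over the steps gives $\frac\lambda8\omega(A)\le2\sup_{3B_E}|f|$, a contradiction. □

**Lemma 3.3** *Let $A\in\mathcal M(E)$ have $\omega(A)=\infty$, let $f$ be admissible, and let $\lambda>0$. There are $b\in E^*$ and a segment or planar elliptic disc $C$, with centre $p$ and relative boundary $\Sigma$, such that $VI(C,A_b)=\{p\}$ and the following hold.*

(a) *$P_C^f\nabla f^*(w^*-\lambda'A_bc)\in\Sigma$ for all $w,c\in\Sigma$ and $\lambda'\ge\lambda$.*

(b) *For each $w\in\Sigma$ there are $\alpha\in(0,1)$ and a continuous, demiclosed, quasi-Bregman nonexpansive $T$ with $F(T)=\{p\}$ such that* (1.1), *with $\alpha_n\equiv\alpha$ and $x_0=x_1=u=w$, gives $x_n=w$ for all $n$.*

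*In particular, $A$ has no suitable pair.*

*Proof* Take $p,h_1,h_2$ from Lemma 3.2 and put $b=Ap$. Give the span of $h_1,h_2$ the Euclidean norm $|\cdot|$ in which they are orthonormal.

Let $\varrho=|B_{21}-B_{12}|/2$. The symmetric part $S$ of $B$ is positive semidefinite, so $\det B\ge\varrho^2$. If $\|S\|\le\varrho$, then $\|B\|\le2\varrho$, and we let $V$ be the whole plane. Otherwise let $V$ be the line through a top eigenvector of $S$. In both cases the compression of $B$ to $V$ has smallest singular value at least $\varrho/2$.

By (3.2) we can choose $s<\varrho/2$ and $m>\operatorname{tr}G$ with $\lambda s>2m$. For $\xi\in E^*$, let $[\xi]\in V$ represent the restriction of $\xi$ to $V$. Put $C=\{c\in p+V:|c-p|\le r\}$, with $r>0$ so small that for all $c\in C$,
$$|[c^*-p^*]|\le mr,\qquad|[A_bc]|\ge s|c-p|,\qquad\max\{D_f(c,p),D_f(p,c)\}\le\tfrac12mr^2.\tag{3.3}$$

Clearly $p\in VI(C,A_b)$. If $c$ is any solution, the affine function $\langle A_bc,\cdot-c\rangle$ is nonnegative on $C$. By monotonicity it vanishes at the centre $p$. Thus $[A_bc]=0$, and $c=p$.

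(a) If the projection $y$ were not in $\Sigma$, Lemma 2.1(c) would give $\lambda'[A_bc]=[w^*-y^*]$. By (3.3) this implies $\lambda sr\le2mr$, which is false.

(b) Let $y,z$ be the points $y_n,z_n$ that (1.1) produces from $w_n=w$. By (a), $y\in\Sigma$. Put $\nu=w^*-\lambda A_bw-y^*$. By Lemma 2.1(c), $[\nu]$ is a nonnegative multiple of $y-p$, and
$$z^*=w^*-\lambda A_by-t\nu\quad\text{for some }t\ge0.$$
Since $\langle A_by,y-p\rangle\ge0$, we have $|[\lambda A_by+t\nu]|\ge\lambda sr$. Hence $|[z^*-p^*]|>mr$.

By (2.1), $D_f(p,z)\ge\langle z^*-p^*,c-p\rangle-D_f(c,p)$ for every $c$. Choose $c\in\Sigma$ with $c-p$ in the direction of $[z^*-p^*]$. Then
$$D_f(p,z)>\tfrac12mr^2\ge D_f(p,w).$$

Define $q$ by $(1-\alpha)z^*+\alpha q^*=w^*$. As $\alpha\to1$ we have $q\to w$, so we can fix $\alpha<1$ with $k:=D_f(p,q)/D_f(p,z)<1$. Define $T$ by
$$(Tx)^*=p^*+\min\Big\{1,\frac{D_f(p,x)}{D_f(p,z)}\Big\}(q^*-p^*).$$
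By (2.2), $D_f(p,Tx)\le kD_f(p,x)$, so $F(T)=\{p\}$. The map $T$ is continuous with relatively compact range, and hence demiclosed. Finally $Tz=q$, so $w_n=w$ implies $v_n=w$. Induction gives $x_n=w$ for all $n$. □

The following construction is the main step.

**Lemma 3.4** *Let $E$ be superreflexive with no equivalent 2-uniformly convex norm. For every $K>0$ there is $A\in\mathcal M(E)$ with*
$$A0=0,\qquad\operatorname{Lip}(A)\le4(1+c_E^2),\qquad\omega(A)\ge K/128 .$$

*Proof* Take $n,M_k,d_k,a_k$ from Lemma 2.5. Choose unit functionals $\xi_1,\dots,\xi_N$ such that every value of every $d_k$ is normed by one of them. Put $\mu=1/(2N)$ and $\Lambda=e^{1/\mu}$. Fix an integer $J\ge128nN\Lambda^2$, and set
$$\tau=2^{-J-2},\qquad\kappa=(2nJ)^{-1/2}.$$

**Step 1. A planar process.** We generate $\varepsilon_1,\dots,\varepsilon_n$ in $n$ rounds. In round $k$, a point $(s,t)$ starts at the origin and makes $4^J$ moves. Each move adds $(\pm\tau,\pm\tau)$ with independent fair signs, unless $\max\{|s|,|t|\}=1$. In that case the point is *frozen* and stays where it is.

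After these moves, $s$ jumps to $\varepsilon_k=\pm1$ with probabilities $(1\pm s)/2$. Thus $s$ is a martingale in $[-1,1]$, and $\varepsilon_k$ is a fair sign independent of the earlier rounds. Let $t_k$ be the final value of $t$ in round $k$.

**Step 2. Blocks and a clock.** For $1\le j\le J$, divide the moves of each round into $4^j$ consecutive runs of equal length. A *block* $I$ of level $j$ is such a run together with a possible history of the planar process before it. There are finitely many blocks. Put $r_I=2^{-j}$.

When its history occurs, a block is *opened* just before its first move and *closed* just after its last. Coarser blocks are opened before finer ones and closed after them.

Let $H_c$ be a Euclidean space with two coordinates for each block. The *clock* $y\in H_c$ starts at $0$. When $I$ is opened, its first coordinate jumps to $\pm\kappa r_I$. When $I$ is closed, its second coordinate does the same. These signs are fair and independent of everything else. At all times
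$$|y|^2\le n\sum_{j=1}^J4^j\cdot2\kappa^24^{-j}=1 .$$

Let $Y_I$ be the set of values that the clock can take while $I$ is open. On $Y_I$, the two coordinates of $I$ have moduli $(\kappa r_I,0)$. When $I$ is not open, their moduli are $(0,0)$ or $(\kappa r_I,\kappa r_I)$, so the clock is at distance at least $\kappa r_I$ from $Y_I$. Define on $H_c$
$$\chi_I(y)=\min\Big\{1,\Big(2-\frac{4\operatorname{dist}(y,Y_I)}{\kappa r_I}\Big)^+\Big\}.$$
Along the process, $\chi_I$ equals $1$ when $I$ is open and $0$ otherwise.

For distinct blocks $I,I'$ there are two possibilities.

- They are never open together. Then $\operatorname{dist}(Y_I,Y_{I'})\ge\kappa\max\{r_I,r_{I'}\}$, so $\chi_I\chi_{I'}=0$ on $H_c$.
- One of them, say $I'$, is finer and is open only when $I$ is. Then $Y_{I'}\subset Y_I$ and $r_{I'}\le r_I/2$, so $\chi_I=1$ wherever $\chi_{I'}>0$.

Consequently $\sum_I\chi_I\le J$, and the sets $\{0<\chi_I<1\}$ are pairwise disjoint. Along a segment, $\chi_I$ changes by at most $4/(\kappa r_I)$ times the length of the part lying in $\{0<\chi_I<1\}$. Hence
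$$\sum_Ir_I|\chi_I(y)-\chi_I(y')|\le\frac4\kappa|y-y'|\qquad\forall y,y'\in H_c.\tag{3.4}$$

**Step 3. A walk in $E$.** Let $H=\ell_2^n\oplus H_c$, and let $e_1,\dots,e_n$ be the basis of the first summand. There are linear maps $\iota:H\to E$ and $P:E\to H$ with
$$P\iota=\mathrm{Id},\qquad\|\iota\|\le1,\qquad\|P\|\le c_E,\qquad PM_k=0,\qquad\xi_l\circ\iota=0$$
for all values of $M_k$ and all $l$. To obtain them, take maps $\iota_0,P_0$ from Lemma 2.3 with $m$ large. Place $H$ in $\ell_2^m$ orthogonally to the finitely many vectors $P_0M_k$ and $\iota_0^*\xi_l$. Then restrict $\iota_0$ to $H$, and compose $P_0$ with the orthogonal projection onto $H$.

During round $k$ put
$$X=M_{k-1}+sd_k+\iota\Big(\sum_{i<k}a_it_ie_i+a_kte_k+y\Big).$$
This is a martingale with $\|X\|\le1+\sqrt2$. Each planar move is a square move, with $(h_1,h_2)=(\tau d_k,\tau a_k\iota e_k)$, or with $h_1=h_2=0$ if the point is frozen. So $X$ is a walk.

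**Step 4. The operator.** On $\mathbb R^2$ consider the vortex
$$\psi(\zeta)=\theta(|\zeta|)\,(-\zeta_2,\zeta_1),\qquad\theta(r)=\min\{1,(1-\mu\log r)^+\},\quad\theta(0)=1.$$
Almost everywhere, its derivative is a skew matrix of norm at most $1$ plus a matrix of norm at most $\mu$. Thus $\psi$ is 2-Lipschitz, $|\psi|\le\Lambda$, and
$$\langle\psi(\zeta)-\psi(\zeta'),\zeta-\zeta'\rangle\ge-\mu|\zeta-\zeta'|^2.\tag{3.5}$$
Its curl is $2\theta+r\theta'$. This equals $2$ on the unit disc and is at least $-\mu\ge-\frac12$ almost everywhere.

Let $I$ be a block of round $k$, opened at $(s_I,t_I)$. Its history determines $M_{k-1}$, $d_k$ and $a_k$. Choose $\xi\in\{\xi_1,\dots,\xi_N\}$ norming $d_k$, and define
$$R_Ix=\big(\langle\xi,x\rangle,\langle Px,e_k\rangle\big),\qquad o_I=\big(\langle\xi,M_{k-1}\rangle+s_I\|d_k\|,\ a_kt_I\big),$$
$$V_I(x)=r_I\,R_I^*\,\psi\Big(\frac{R_Ix-o_I}{r_I}\Big),\qquad\Phi(x,y)=\frac1J\sum_I\chi_I(y)V_I(x).$$
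Let $Q:E\to E^*$ be the symmetric linear operator with quadratic form
$$q(x)=\frac1N\sum_l\langle\xi_l,x\rangle^2+|Px|^2.$$
Then $|R_Ix|^2\le Nq(x)$, and both $\|Q\|$ and $\|R_I\|^2$ are at most $1+c_E^2$. Writing $P_cx$ for the $H_c$-component of $Px$, set
$$Ax=Qx+\Phi(x,P_cx).$$

**Step 5. Monotonicity and the Lipschitz bound.** Let $x,x'\in E$, $y=P_cx$ and $y'=P_cx'$. Since $\sum\chi_I\le J$, the map $\Phi(\cdot,y)$ is $2(1+c_E^2)$-Lipschitz. By (3.5),
$$\langle\Phi(x,y)-\Phi(x',y),x-x'\rangle\ge-\mu Nq(x-x')=-\tfrac12q(x-x').$$
By (3.4) and the choice of $J$, every $z\in E$ satisfies
$$|\langle\Phi(x',y)-\Phi(x',y'),z\rangle|\le\frac{4\Lambda}{J\kappa}|y-y'|\sqrt{Nq(z)}\le\tfrac12\sqrt{q(x-x')\,q(z)} .$$
Adding the contribution of $Q$, we find that $A$ is monotone and $\operatorname{Lip}(A)\le4(1+c_E^2)$.

**Step 6. Rotation along the walk.** Condition on the first $k-1$ rounds, and fix one move of round $k$. Suppose that the point is not frozen before this move, and let $\phi$ parametrize the plane of the move.

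The map $P_c\phi$ is constant. Hence on this plane $\chi_I=1$ for the $J$ open blocks, and $\chi_I=0$ for all others. The operator $Q$ contributes no curl. For an open block $I$,
$$\operatorname{curl}(V_I)_\phi(\zeta)=\tau^2a_k\|d_k\|\,(\operatorname{curl}\psi)\Big(\frac{\|d_k\|(s-s_I+\tau\zeta_1)}{r_I},\frac{a_k(t-t_I+\tau\zeta_2)}{r_I}\Big).$$
We have $a_k,\|d_k\|\le1$ and $\tau\le r_I/4$. So the last factor equals $2$ for all $|\zeta|<1$, provided that
$$|(s,t)-(s_I,t_I)|\le\tfrac34r_I.\tag{3.6}$$

For the open block of level $j$,
$$\mathbb E|(s,t)-(s_I,t_I)|^2\le2\tau^24^{J-j}=r_I^2/8.$$
Thus (3.6) fails with probability at most $\frac29$. By Kolmogorov's inequality, the point freezes during the round with probability at most $2\tau^24^J=\frac18$. With probability greater than $\frac12$, therefore, the point is not frozen and (3.6) holds.

Averaging over the levels, the conditional expectation of $\Gamma_A$ at this move is at least
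$$\tfrac14\,\tau^2a_k\|d_k\|\big(2\cdot\tfrac12-\tfrac12\big)=\tfrac18\tau^2a_k\|d_k\|.$$
Since $4^J\tau^2=\frac1{16}$, summing over all moves gives
$$\omega(A)\ge\frac1{128}\,\mathbb E\sum_k a_k\|d_k\|\ge \frac K{128}.$$
Subtracting the constant $A0$ changes none of the estimates. □

We can now answer the question.

**Theorem 3.5** *For a real reflexive Banach space $E$, the following are equivalent.*

(i) *$E$ has an equivalent 2-uniformly convex norm.*

(ii) *Every $A\in\mathcal M(E)$ satisfies* (1.3) *for some admissible $f$ and some $\ell>0$.*

(iii) *Every $A\in\mathcal M(E)$ has a suitable pair.*

(iv) *The operators that have a suitable pair form a non-meagre subset of $\mathcal M(E)$.*

*If $E$ is superreflexive and* (i) *fails, then $\{A:\omega(A)=\infty\}$ is a dense $G_\delta$ subset of $\mathcal M(E)$.*

*Proof* Under (i), the function of Lemma 2.4 satisfies (1.3) for every $\ell\ge\operatorname{Lip}(A)/\alpha$. This gives (ii). Lemma 3.1 gives (ii)⇒(iii), and Baire's theorem gives (iii)⇒(iv).

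Suppose that (i) fails. If $E$ is not superreflexive, there is no admissible function, so (iv) fails. Otherwise consider the closed sets $\mathcal M_m=\{A\in\mathcal M(E):\omega(A)\le m\}$, and let $A_K$ be the operator from Lemma 3.4.

If $A\in\mathcal M_m$ and $t>0$, then $A+tA_K$ is monotone and lies within $4t(1+c_E^2)$ of $A$. Moreover,
$$\omega(A+tA_K)\ge tK/128-m,$$
which exceeds $m$ for large $K$. So each $\mathcal M_m$ is nowhere dense, and $\{\omega=\infty\}$ is a dense $G_\delta$ set. By Lemma 3.3 none of its members has a suitable pair. Hence (iv) fails. □

## 4 Applications

The obstruction does not depend on the inertial term, the half-space or the map $T$. It applies to mirror prox itself.

**Theorem 4.1** *Let $E$ be superreflexive with no equivalent 2-uniformly convex norm. Every $A$ in a dense $G_\delta$ subset of $\mathcal M(E)$ has the following property. For each admissible $f$ and each $\lambda>0$, there are $b\in E^*$, a compact convex set $C$ of dimension at most two, and $x_0\in C$ such that $VI(C,A_b)$ is a single point and the iterates*
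$$y_n=P^f_C\nabla f^*(x_n^*-\lambda_nA_bx_n),\qquad x_{n+1}=P^f_C\nabla f^*(x_n^*-\lambda_nA_by_n)$$
*stay bounded away from that point for all steps $\lambda_n\ge\lambda$.*

*Proof* Take $A$ with $\omega(A)=\infty$, apply Lemma 3.3, and choose $x_0\in\Sigma$. By part (a) of that lemma, all the iterates lie in $\Sigma$. □

Jambulapati and Tian [12] introduced the weaker condition
$$\lambda\langle Aw-Ay,z-y\rangle\le D_f(y,w)+D_f(z,y)+D_f(z,w)\qquad\forall w,y,z\in E,\tag{4.1}$$
which covers both relative Lipschitzness and area convexity. It fails too, even for functions that are not admissible.

**Theorem 4.2** *Let $E$ be superreflexive with no equivalent 2-uniformly convex norm. For every $A$ in a dense $G_\delta$ subset of $\mathcal M(E)$, condition* (4.1) *fails for every $\lambda>0$ and every Gâteaux differentiable convex $f:E\to\mathbb R$ that is bounded on bounded sets.*

*Proof* Let $\omega(A)=\infty$, assume (4.1), and take $p,h_1,h_2$ from Lemma 3.2. For $\{i,j\}=\{1,2\}$, substitute $y=p$, $w=p+th_i$ and $z=p\pm th_j$. Dividing by $t^2$ and letting $t\to0$ gives $\lambda|B_{ji}|\le\frac32\operatorname{tr}G$. This contradicts (3.2). □

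**Corollary 4.3** (a) *Let $E$ be an infinite-dimensional $L_p$ space or Schatten class $S_p$, with $1<p<\infty$. Every $A\in\mathcal M(E)$ has a suitable pair if and only if $p\le2$.*

(b) *Let $E=X\times X^*$, with $X$ reflexive. Every $A\in\mathcal M(E)$ has a suitable pair if and only if $X$ is isomorphic to a Hilbert space.*

*Proof* The spaces in (a) are 2-uniformly convex for $p\le2$ [3]. For $p>2$ they contain $\ell_p$, so they fail cotype 2 and have no such renorming. In (b), a 2-uniformly convex renorming of $E$ gives $X$ both cotype 2 and type 2, and Kwapień's theorem [17] applies. The converse is clear. Now use Theorem 3.5. □

**Remark 4.4** Let $f_0$ be admissible, and let $g$ be convex with Lipschitz gradient. By (2.1), $A=\nabla g$ satisfies (1.3) with $f=f_0+g$ and $\ell=1$; this is [8, Lemma 2].

On $L_p$ with $2\le p<\infty$, every bounded linear map $W:L_p\to L_p^*$ factors through a Hilbert space [17]. Thus $|\langle Wx,y\rangle|\le|Ux||Vy|$ for bounded linear Hilbert-valued maps $U,V$. Then $\nabla g+W$ satisfies (1.3) with
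$$f=f_0+g+\tfrac12|U\cdot|^2+\tfrac12|V\cdot|^2.$$
So the failure in $L_p$ for $p>2$ cannot be detected by gradients, by linear monotone maps, or by their sums.

## 5 Example

For a prescribed $f$, the need for a condition such as (1.2) or (1.3) can be checked by hand. Let $E=\mathbb R$, $f(x)=x^4/4$, $Ax=x$, $b=0$ and $T=\mathrm{Id}$. Given $\lambda>0$, take $C=[-r,r]$ with $r>0$ and $3r^2\le\lambda$. Then $\Omega=\{0\}$. We claim that $w_n\ge r$ implies $z_n\ge r$.

**Case 1:** $y_n=-r$. Then $T_n\supset[-r,\infty)$, and $z_n^3=w_n^3+\lambda r\ge r^3$.

**Case 2:** $|y_n|<r$. Then $T_n=\mathbb R$, and
$$z_n^3=y_n^3+\lambda(w_n-y_n)\ge y_n^3+3r^2(r-y_n)\ge r^3.$$

**Case 3:** $y_n=r$. Then $w_n^3-\lambda r\ge w_n^3-\lambda w_n\ge r^3$. Since $r\in T_n$, again $z_n\ge r$.

If $x_0,x_1,u\ge r$, it follows that $x_n\ge r$ for all $n$. Thus [2, Theorem 3.3] fails for this admissible $f$, whatever value is given to $\alpha$. Here the remedy is to replace $f$ by $x^2/2$. By Theorem 3.5, a remedy of this kind exists for every Lipschitz monotone operator precisely when the space has an equivalent 2-uniformly convex norm.

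## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Ali, B., Ugwunnadi, G.C., Lawan, M.S., Khan, A.R.: Modified inertial subgradient extragradient method in reflexive Banach spaces. Bol. Soc. Mat. Mex. **27**, 30 (2021)
3. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
4. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
5. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081–1091 (2009)
6. Butnariu, D., Resmerita, E.: Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal. **2006**, 1–39 (2006)
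7. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
8. Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572 (2020)
9. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
10. Duda, J., Veselý, L., Zajíček, L.: On d.c. functions and mappings. Atti Sem. Mat. Fis. Univ. Modena **51**, 111–138 (2003)
11. Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math. **33**, 155–171 (1979)
12. Jambulapati, A., Tian, K.: Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627 (2023)
13. John, F.: Rotation and strain. Commun. Pure Appl. Math. **14**, 391–413 (1961)
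14. Kalton, N., Konyagin, S.V., Veselý, L.: Delta-semidefinite and delta-convex quadratic forms in Banach spaces. Positivity **12**, 221–240 (2008)
15. Khan, A.R., Ugwunnadi, G.C., Makukula, Z.G., Abbas, M.: Strong convergence of inertial subgradient extragradient method for solving variational inequality in Banach space. Carpathian J. Math. **35**, 327–338 (2019)
16. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
17. Kwapień, S.: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math. **44**, 583–595 (1972)
18. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
19. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20**, 326–350 (1975)
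20. Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math. **115**, 375–392 (1982)
21. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
22. Zelený, M.: An example of a $C^{1,1}$ function, which is not a d.c. function. Comment. Math. Univ. Carolin. **43**, 149–154 (2002)
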